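\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Dtr}{\mathcal D_{\mathrm{train}}}
\newcommand{\Dcal}{\mathcal D_{\mathrm{cal}}}
\newcommand{\norm}[1]{\|#1\|}

\title{Conformal kernel depth regions in separable Hilbert spaces:\\ universal conditional validity and minimax rates\\ without a margin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

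\begin{document}
\maketitle

\begin{abstract}
Kernel depth measures rank functional responses and, after conformal calibration, give prediction regions with finite-sample marginal coverage. These regions are known to be asymptotically conditionally valid if the depth has a continuous distribution and the depth ranks are estimated uniformly well. We remove both hypotheses. A nearest-neighbour version of the algorithm, with a randomly drawn Gaussian kernel, is almost surely conditionally valid in the limit and recovers the oracle region, simultaneously at all levels. This holds for predictors and responses in any separable Hilbert spaces, under the sole and necessary condition that the conditional laws have no atoms. We then prove that, in sufficiently high dimension, the volume of a kernel depth region is a convex function of its level. The margin condition used to obtain rates therefore holds automatically when enough coordinates of the response have a bounded conditional density. For $d$-dimensional predictors and smoothness $\beta\le1$, we obtain the minimax rate $n^{-\beta/(2\beta+d)}$. For the Gaussian kernel and depths above $\tau$, the number of coordinates needed is $2\log(1/\tau)$, up to an additive constant. With fewer coordinates, every method recovers the oracle region at a polynomially slower rate.
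\end{abstract}

\section{Introduction}

A depth measure orders the points of a space from central to outlying, and its upper level sets are natural tolerance regions \cite{liliu}. For functional data, the $h$-depth \cite{cuevas} is convenient because it is a kernel mean embedding and can be estimated uniformly at a dimension-free rate \cite{wynne}. Conformal inference \cite{vovkbook} turns any estimated ordering into a region with marginal coverage. Informative regions cannot have distribution-free conditional coverage in finite samples \cite{barber}, so conditional guarantees take the form of limits and rates.

Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela \cite{source} combined conditional kernel depth with the distributional conformal method of \cite{dcp}. Their main theorem states that
\begin{equation}\label{eq:source}
\PP(Y\in\widehat C^\alpha(X)\mid X=x)=1-\alpha+o_p(1).
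\end{equation}
It assumes that the conditional rank of the depth is estimated consistently, uniformly over predictors and responses, and it relies on continuity of the distribution of the depth. They verify uniform consistency for finite-dimensional predictors under a semiparametric model and a Donsker condition. They also show convergence to the oracle region in the homoscedastic case, given a uniformly consistent embedding. A later version \cite{source2} retains this last hypothesis and reports rates in certain homoscedastic settings.

Several recent works address neighbouring problems. Lugosi and Matabuena \cite{lugosi} obtain consistency and rates for prediction balls. Zhou and M\"uller \cite{zhou} and Qiu, Yao and Yu \cite{qiu} prove asymptotic conditional validity for other scores in metric spaces, with Euclidean predictors and under smoothness and entropy conditions. Finite-sample bounds on conditional coverage are given in \cite{min,laplante,conrad}; the last two also compare the region with the oracle of a fixed score. Universal consistency and nearest-neighbour calibration have been studied for scalar responses \cite{vovkuni,gyorfi}. The closest minimax theory is that of Ohn \cite{ohn}, for highest-density regions in Euclidean spaces. It assumes a margin condition in the sense of Polonik \cite{polonik}, which limits the mass near a level set of the unknown score. Such a condition is the usual way to convert an error in the score into an error in the region. For kernel depth, we prove the margin condition from properties of the response.

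\subsection{Motivating example: functional location-scale regression}

The working model of \cite{source}, used there for physical activity profiles, is
\begin{equation}\label{eq:model}
Y=m(X)+\sigma(X)\epsilon,
\end{equation}
with $\epsilon$ a Gaussian process. In infinite dimensions there is no Lebesgue density, and two different scalar values of $\sigma(x)>0$ give mutually singular conditional laws. Arguments based on smooth conditional densities are thus unavailable. If $\epsilon$ also has a non-Gaussian component, for instance because the population has subgroups, the depth can have many critical points. We show that this does not affect the rate, whatever the shape of that component.

\subsection{Notation and problem definition}

Let $\X$ and $\Y$ be separable Hilbert spaces and let $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ copies of $(X,Y)\sim P$. Write $P_X$ for the law of $X$ and $P_x$ for the law of $Y$ given $X=x$. We split $\mathcal D_n$ into $\Dtr$ and $\Dcal$, of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. We use radial kernels
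\[
k(y,z)=\psi\big(\norm{y-z}^2/2\big),\qquad \psi(r)=\int_{(0,\infty)}e^{-sr}\,\nu(ds),\qquad \limsup_{r\downarrow0}\frac{r\psi''(r)}{|\psi'(r)|}<\infty,
\]
where $\nu$ is a probability measure. Examples are the Gaussian kernel, $\psi(r)=e^{-r}$, and the Laplace kernel, $\psi(r)=e^{-\sqrt{2r}}$. The bandwidth is fixed and absorbed in the norm. For a law $Q$ on $\Y$, the depth, its distribution function and the oracle region are
\[
D_Q(y)=\int k(y,z)\,Q(dz),\qquad G_Q(t)=Q\{D_Q\le t\},\qquad C_Q^\alpha=\{y:G_Q(D_Q(y))\ge\alpha\}.
\]
For $Q=P_x$ we write $D_x$, $G_x$ and $C^\alpha(x)$, and we put $g(x,y)=G_x(D_x(y))$. The error of an estimated region is
\[
\Err^\alpha(x)=P_x\big(\widehat C^\alpha(x)\,\triangle\,C^\alpha(x)\big).
\]
In all our upper bounds $P_x(C^\alpha(x))=1-\alpha$, so that
\begin{equation}\label{eq:cov}
\big|\PP(Y\in\widehat C^\alpha(X)\mid X=x,\mathcal D_n)-(1-\alpha)\big|\le\Err^\alpha(x).
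\end{equation}
Here the conditioning includes any auxiliary randomness used in training. A bound on $\Err^\alpha(x)$ thus controls both conditional coverage and the shape of the region. We write $s\vee t=\max(s,t)$.

\subsection{Summary of contributions}

\begin{enumerate}
\item We prove \eqref{eq:source} for $P_X$-almost every $x$ and every $P$ with atomless conditional laws (Theorems \ref{th:ties} and \ref{th:universal}). There is no hypothesis of consistency, smoothness or finite dimension. Convergence is almost sure and uniform in $\alpha$, and it extends to the region itself in the heteroscedastic case.
\item We prove a convexity property of kernel depth regions, which implies the margin condition (Theorem \ref{th:convex}).
\item We deduce finite-sample bounds. In the homoscedastic case the region inherits the integrated error of any estimator of the embedding (Corollary \ref{cor:hom}). In the heteroscedastic case it attains the regression rate (Theorem \ref{th:rate}).
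\item We prove that this rate is minimax optimal, and we locate the dimension below which it fails (Theorem \ref{th:minimax}). Below that dimension, the exponent of the rate can be arbitrarily small.
\end{enumerate}
All proofs are in the Appendix.

\section{Uncertainty quantification algorithms}

\subsection{Kernel depth and its distribution}

We begin with two properties of the distribution of the depth. The first concerns ties. For a fixed kernel, $G_Q$ can jump even if $Q$ is atomless, as happens for the uniform law on a circle. A random change of norm prevents this. Fix an orthonormal basis $(e_j)$ of $\Y$, let $\xi_j$ be independent standard normal variables, independent of the data, and put
\begin{equation}\label{eq:generic}
\omega=\sum_j2^{-j}\xi_je_j,\qquad k_\omega(y,z)=\exp\Big(-\tfrac12\norm{y-z}^2-\tfrac12\langle\omega,y-z\rangle^2\Big).
\end{equation}
This is the Gaussian kernel of an equivalent Hilbert norm. The vector $\omega$ is drawn once.

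\begin{theorem}[Absence of ties]\label{th:ties}
Let $Q$ be atomless. For almost every $\omega$, the function $G_Q$ associated with $k_\omega$ is continuous.
\end{theorem}

The second property is quantitative and holds for a fixed kernel.

\begin{definition}
A law on $\Y$ is $(p,K)$-diffuse if it is a mixture of laws, each of which is carried by a $p$-dimensional affine subspace and has density at most $K$ with respect to Lebesgue measure on that subspace.
\end{definition}

For example, it suffices that $p$ coordinates in an orthonormal basis have joint density at most $K$ given the other coordinates. The density need not be continuous.

\begin{definition}
For $p\ge2$, the critical level $\tau_p$ of the kernel is the infimum of those $\tau\in(0,1)$ for which there is $\lambda\ge0$ with
\begin{equation}\label{eq:crit}
-(p-2)\psi'(r)-2r\psi''(r)\ge\lambda(\psi(r)-\tau)\qquad\text{for all }r>0.
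\end{equation}
We set $\tau_p=1$ if there is no such $\tau$ or if $p=1$.
\end{definition}

\begin{theorem}[Convexity and the margin condition]\label{th:convex}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\tau_p\to0$ as $p\to\infty$. Moreover, $\tau_p\le e^{-(p-2)/2}$ for the Gaussian kernel and $\tau_p\le e^{-(p-3)}$ for the Laplace kernel.
\item[(ii)] For every law $Q$ on $\Y$ and every $p$-dimensional affine subspace $A$, the function
\[
V(t)=\operatorname{Leb}_A\{y\in A:D_Q(y)>t\}
\]
is finite and convex on $(\tau_p,\infty)$.
\item[(iii)] For $\tau\in(\tau_p,1)$ there is $M=M(\psi,p,K,\tau)$ such that $G_Q$ is $M$-Lipschitz on $[\tau,\infty)$ for every $(p,K)$-diffuse law $Q$.
\end{enumerate}
\end{theorem}

The reason is that the Hessian of the depth is a negative multiple of the identity plus a positive operator whose trace does not grow with $p$. In high dimension the first term dominates the Laplacian, so the depth cannot be flat. Our rates use the following assumption. Throughout, $\X_0$ is a fixed set with $P_X(\X_0)=1$.

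\begin{assumption}\label{as:diffuse}
There are $a\in(0,1/2)$, $p$, $K$ and $\tau\in(\tau_p,1)$ such that, for all $x\in\X_0$, the law $P_x$ is $(p,K)$-diffuse and $G_x(\tau)\le a$.
\end{assumption}

By Theorem \ref{th:convex}, this makes $G_x\vee a$ an $M$-Lipschitz function on $\R$.

\begin{remark}
Suppose that each $P_x$ gives mass at least $1-a$ to some ball of radius $R$. On that ball $D_x\ge\psi(2R^2)/2$, and hence
\begin{equation}\label{eq:floor}
G_x(\tau)\le a\qquad\text{for }\tau=\psi(2R^2)/4.
\end{equation}
The requirement $\tau>\tau_p$ then holds for all large $p$. For the Gaussian kernel, $p\ge4R^2+5$ suffices.
\end{remark}

\subsection{Conformal depth regions with non-asymptotic guarantees}

Algorithm \ref{alg:general} is the general procedure of \cite{source}, with two adjustments. The two estimation steps may share their data, and the threshold is written as a lower $\alpha$-quantile, since large scores indicate central points. We take $\widehat D_x$ continuous and $\widehat G_x:\R\to[0,1]$ right-continuous, both jointly measurable.

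\begin{algorithm}[H]
\KwIn{Sample $\mathcal D_n$, level $\alpha\in(0,1)$}
\KwOut{Prediction region $\widehat C^\alpha(x)$}
1. From $\Dtr$, compute $\widehat D_x$ and $\widehat G_x$, and set $\widehat g(x,y)=\widehat G_x(\widehat D_x(y))$\;
2. Compute the scores $\widehat g(X_i,Y_i)$ on $\Dcal$\;
3. Let $\widehat q_\alpha$ be the $\lfloor\alpha(n_2+1)\rfloor$-th smallest score, or $-\infty$ if this index is zero\;
4. Return $\widehat C^\alpha(x)=\{y:\widehat g(x,y)\ge\widehat q_\alpha\}$\;
\caption{Conformal kernel depth region}\label{alg:general}
\end{algorithm}

By exchangeability, $\PP(Y\in\widehat C^\alpha(X))\ge1-\alpha$ for every $P$ and $n$ \cite{vovkbook}. Theorem \ref{th:convex} adds a conditional guarantee for arbitrary estimators.

\begin{proposition}[Finite-sample conditional bound]\label{prop:oracle}
Under Assumption \ref{as:diffuse}, put
\[
e(x)=\norm{\widehat G_x\vee a-G_x\vee a}_\infty+M\norm{\widehat D_x-D_x}_\infty.
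\]
Then, for every $x\in\X_0$,
\[
\E\Big[\sup_{\alpha\in[2a,1)}\Err^\alpha(x)\,\Big|\,\Dtr\Big]\le\frac1a\Big(e(x)+2\int e\,dP_X+\frac3{\sqrt{n_2}}\Big).
\]
\end{proposition}

\subsection{Homoscedastic case}

Suppose that $G_x=G$ does not depend on $x$, as in \eqref{eq:model} with constant $\sigma$. The homoscedastic algorithm of \cite{source} uses $\widehat D_x(y)$ itself as the score in steps 2--4.

\begin{corollary}\label{cor:hom}
Under Assumption \ref{as:diffuse}, if $G_x=G$ for all $x\in\X_0$, the homoscedastic algorithm satisfies
\[
\E\Big[\int\sup_{\alpha\in[2a,1)}\Err^\alpha(x)\,P_X(dx)\,\Big|\,\Dtr\Big]\le\frac3a\Big(M\int\norm{\widehat D_x-D_x}_\infty\,P_X(dx)+\frac1{\sqrt{n_2}}\Big).
\]
\end{corollary}

\begin{remark}
The uniform norm is at most the norm of the reproducing kernel Hilbert space of $k$. Every $L^2(P_X)$ rate for conditional mean embeddings, such as those of \cite{li}, therefore passes to the region, up to the term $n_2^{-1/2}$. Uniformity in $x$ and uniqueness of the quantile, both assumed in \cite{source}, are not needed.
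\end{remark}

\subsection{Heteroscedastic case}

Let $\varrho$ be a Borel measurable metric on $\X$ and let $N\le n_2$. Denote by $\mathcal N(x)$ the indices of the $N$ training predictors nearest to $x$. Distance ties are broken by independent uniform marks attached to the training points. We run Algorithm \ref{alg:general} with
\begin{equation}\label{eq:nn}
\widehat P_x=\frac1N\sum_{i\in\mathcal N(x)}\delta_{Y_i},\qquad\widehat D_x=D_{\widehat P_x},\qquad\widehat G_x=G_{\widehat P_x}.
\end{equation}

\subsubsection{Universal conditional validity}

Nearest neighbours in the norm of an infinite-dimensional space can be inconsistent. Following an idea of Pestov \cite{pestov}, we change the metric while keeping the Borel sets. Let $B_1,B_2,\dots$ be a countable base of $\X$. For $x\ne x'$, put $\varrho_*(x,x')=2^{-j}$, where $B_j$ is the first set that contains exactly one of the two points.

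\begin{theorem}[Universal conditional validity]\label{th:universal}
Use \eqref{eq:nn} with $N/\log n\to\infty$ and $N/n\to0$.
\begin{enumerate}
\item[(i)] Take the kernel \eqref{eq:generic} and $\varrho=\varrho_*$. Let $P$ be any law such that $P_x$ is atomless for $P_X$-almost every $x$. Then, with probability one, for $P_X$-almost every $x$,
\begin{equation}\label{eq:universal}
\sup_{\alpha\in(0,1)}\big|P_x(\widehat C^\alpha(x))-(1-\alpha)\big|\le\sup_{\alpha\in(0,1)}\Err^\alpha(x)\longrightarrow0.
\end{equation}
\item[(ii)] The same holds for any fixed kernel for which $G_x$ is continuous for $P_X$-almost every $x$.
\item[(iii)] In the setting of (ii), suppose that $x\mapsto P_x$ is weakly continuous and let $\varrho$ be the norm distance. Then \eqref{eq:universal} holds almost surely at each $x$ in the support of $P_X$ for which $G_x$ is continuous.
\end{enumerate}
\end{theorem}

\begin{remark}
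The hypothesis in (i) is necessary. If $P_x$ has an atom of mass $w$, the coverages of any nested family of sets omit a subinterval of $[0,1]$ of length $w$. The left side of \eqref{eq:universal} is then at least $w/2$.
\end{remark}

\subsubsection{Rates of convergence}

We measure smoothness through the two objects that the algorithm estimates. Let
\[
d_k(Q,Q')=\norm{D_Q-D_{Q'}}_\infty\vee d_{\mathrm L}(G_Q,G_{Q'}).
\]
The L\'evy distance $d_{\mathrm L}(G,G')$ is the infimum of those $\varepsilon>0$ with $G(t-\varepsilon)-\varepsilon\le G'(t)\le G(t+\varepsilon)+\varepsilon$ for all $t$. Since $0\le k\le1$, the distance $d_k$ is at most the total variation distance. It can also be small for mutually singular laws; see Section \ref{sec:app}.

\begin{assumption}\label{as:smooth}
There are $\beta\in(0,1]$ and $L,c_0,d>0$ such that, for all $x,x'\in\X_0$:
\begin{enumerate}
\item $d_k(P_x,P_{x'})\le L\varrho(x,x')^\beta$;
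\item $\PP(\varrho(X,x)\le r)\ge c_0r^d$ for $0<r\le1$.
\end{enumerate}
\end{assumption}

Let $R_N(x)$ be the distance from $x$ to its $N$-th neighbour. Put $b_N(x)=\E\min\{1,LR_N(x)^\beta\}$ and
\[
r_n=n^{-\beta/(2\beta+d)}.
\]

\begin{theorem}[Rate of conditional validity]\label{th:rate}
Under Assumption \ref{as:diffuse} and part 1 of Assumption \ref{as:smooth}, there is $C=C(a,M)$ such that, for every $x\in\X_0$,
\[
\E\sup_{\alpha\in[2a,1)}\Err^\alpha(x)\le C\Big(N^{-1/2}+b_N(x)+\int b_N\,dP_X\Big).
\]
If part 2 also holds and $N\asymp n^{2\beta/(2\beta+d)}$, then
\[
\sup_{x\in\X_0}\E\sup_{\alpha\in[2a,1)}\Err^\alpha(x)\le C'r_n,
\]
where $C'$ depends on $P$ only through the constants in the two assumptions.
\end{theorem}

The first bound allows infinite-dimensional predictors. Neither bound involves the dimension of $\Y$ or an entropy condition.

\subsubsection{Optimality and the critical dimension}

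Fix $\alpha\in(0,1/2]$, $\beta\in(0,1]$, $L>0$ and an integer $d\ge1$. For $p\le\dim\Y$ and $\tau\in(0,1)$, let $\mathcal P(p,K,\tau)$ be the class of laws for which $X$ is uniform on $[0,1]^d$ and, for all $x,x'\in[0,1]^d$,
\begin{equation}\label{eq:class}
P_x\text{ is }(p,K)\text{-diffuse},\qquad G_x(\tau)\le\alpha/2,\qquad d_k(P_x,P_{x'})\le L\norm{x-x'}^\beta.
\end{equation}
We do not require $\tau>\tau_p$ here. Define
\[
\mathcal R_n(p,K,\tau)=\inf_{\widehat C^\alpha}\ \sup_{P\in\mathcal P(p,K,\tau)}\E\int\Err^\alpha(x)\,dx,
\]
where the infimum is over all measurable, possibly randomized, procedures.

\begin{theorem}[Minimax rate and critical dimension]\label{th:minimax}
In each statement below, $K$ is any sufficiently large constant, and the bounds hold for all large $n$ with constants $c,C>0$ that do not depend on $n$.
\begin{enumerate}
\item[(i)] Let $\tau>\tau_p$. For the Gaussian kernel, this holds if $p>2\log(1/\tau)+2$. Then
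\[
cr_n\le\mathcal R_n(p,K,\tau)\le Cr_n.
\]
Moreover, every sequence of procedures whose maximal risk over $\mathcal P(p,K,\tau)$ tends to zero satisfies
\[
\sup_{P\in\mathcal P(p,K,\tau)}\E\int\big|P_x(\widehat C^\alpha(x))-(1-\alpha)\big|\,dx\ge cr_n.
\]
\item[(ii)] For the Gaussian kernel, if $p\le2\log(1/\tau)-2\log(20/\alpha)-1$, then $\mathcal R_n(p,K,\tau)\ge c\sqrt{r_n}$.
\item[(iii)] For the Gaussian kernel, every $p$ and every $\gamma>0$, there is $\tau>0$ such that $\mathcal R_n(p,K,\tau)\ge cn^{-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (ii) and (iii) apply to responses with bounded densities in $\Y=\R^p$. In this sense, kernel depth regions are easier to estimate for responses that are diffuse in every dimension than for multivariate responses. The coverage bound in (i) is restricted to consistent procedures, as in \cite{ohn}, because a coin flip between $\Y$ and $\emptyset$, or a finely fragmented set, can achieve nominal coverage while carrying no information.
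\end{remark}

\section{Application to functional location-scale regression}\label{sec:app}

We now verify the assumptions in an extension of model \eqref{eq:model}.

\begin{proposition}\label{prop:model}
Let $Y=m(X)+\sigma(X)(W+Z)$, where $X$, $W$ and $Z$ are independent, $W$ is Gaussian with covariance of infinite rank, and $Z$ has an arbitrary law. Let $\sigma(x)$ be invertible linear operators with $\norm{\sigma(x)}\vee\norm{\sigma(x)^{-1}}\le\kappa$.
\begin{enumerate}
\item[(i)] Assumption \ref{as:diffuse} holds for every $a\in(0,1/2)$ and every kernel in our class.
\item[(ii)] If $m$ and $\sigma$ are $\beta$-H\"older, $\E\norm Z<\infty$ and $t\mapsto\psi(t^2/2)$ is Lipschitz, then part 1 of Assumption \ref{as:smooth} holds.
\end{enumerate}
\end{proposition}

Consider the Gaussian or Laplace kernel with any bandwidth, and a design density bounded below on $[0,1]^d$. Under the conditions of (ii), the term $o_p(1)$ in \eqref{eq:source} is then $O_p(r_n)$ at every $x\in[0,1]^d$ and every $\alpha$. The region approaches the oracle at the same rate.

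\section{Discussion}

Conformal kernel depth regions can be made asymptotically conditionally valid for all atomless conditional laws. They attain the regression rate once the response is diffuse in enough directions, a property that Gaussian process noise of infinite rank provides.

Some limitations remain. The oracle region depends on the kernel, and the constant $M$ can be large when the noise eigenvalues decay quickly. The choice of $N$ in Theorem \ref{th:rate} uses $\beta$ and $d$, and smoothness above one would require other estimators in Proposition \ref{prop:oracle}. Theorem \ref{th:minimax} leaves a window of width $3+2\log(20/\alpha)$ around the critical dimension, and it does not give the exact rate below that window.

\appendix
\section{Proofs}

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart}. If $\xi$ is the uniform distance between any distribution function and its empirical version from $m$ i.i.d.\ draws, then $\PP(\xi>t)\le2e^{-2mt^2}$. In particular, $\E\xi\le2/\sqrt m$. We also use the bounds $r|\psi'(r)|\le1$ and $r^2\psi''(r)\le1$, which follow from the integral representation of $\psi$.

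\subsection{Proof of Theorem \ref{th:ties}}

Let $Y\sim Q$, and let $Q_y$ be the law of $Y-y$. For $y\ne y'$, the difference between their depths under $k_\omega$ is
\[
F(\omega)=\int e^{-\langle\omega,u\rangle^2/2}\,\mu(du),\qquad\mu(du)=e^{-\norm u^2/2}(Q_y-Q_{y'})(du).
\]

\emph{Step 1: if $F\equiv0$ on $\Y$, then $Q$ is symmetric about $c=(y+y')/2$.}
For $v\in\Y$, the function $s\mapsto F(\sqrt s\,v)$ is the Laplace transform of the image of $\mu$ under $u\mapsto\langle v,u\rangle^2/2$. This image therefore vanishes, and $\int\cos\langle v,u\rangle\,\mu(du)=0$. Fourier transforms determine finite signed measures on $\Y$, so the even part of $\mu$ is zero. The weight $e^{-\norm u^2/2}$ is even and positive, so $Q_y$ and $Q_{y'}$ have the same even part. Thus, for all $v$,
\[
0=\E\cos\langle v,Y-y\rangle-\E\cos\langle v,Y-y'\rangle=2\sin\big(\langle v,y-y'\rangle/2\big)\,\E\sin\langle v,Y-c\rangle.
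\]
The first sine is nonzero for a dense set of $v$. By continuity, the characteristic function of $Y-c$ is real, as claimed.

A probability law has at most one centre of symmetry, since two centres would make it invariant under a nonzero translation. Hence, for each $y$, at most one $y'\ne y$ gives $F\equiv0$. As $Q$ is atomless, $F\not\equiv0$ for $Q\otimes Q$-almost every $(y,y')$.

\emph{Step 2: if $F(v_0)\ne0$ for some $v_0$, then $F(\omega)\ne0$ almost surely.}
The function $F$ is continuous. If its argument is given an imaginary part of norm less than one, the integrand has modulus at most $e^{\norm u^2/2}$, which is $|\mu|$-integrable. Hence $F$ is real analytic on every finite-dimensional affine subspace.

Let $\Pi_j$ be the projection onto the span of $e_1,\dots,e_j$. We have $\Pi_jv_0+(I-\Pi_j)\omega\to v_0$ almost surely. So, with probability tending to one, the analytic function $v\mapsto F(v+(I-\Pi_j)\omega)$ on that span is not identically zero, and its zero set is Lebesgue null. The vector $\Pi_j\omega$ has a density and is independent of $(I-\Pi_j)\omega$. This proves the claim.

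By Fubini's theorem, for almost every $\omega$, two independent draws from $Q$ have different depths almost surely. This is equivalent to continuity of $G_Q$. \qed

\subsection{Proof of Theorem \ref{th:convex}}

(i) Fix $\tau\in(0,1)$. Choose $r_0$ such that $\psi(r)+2r\psi''(r)\le\tau$ for $r\ge r_0$. On $(0,r_0]$ the ratio $(\psi+2r\psi'')/|\psi'|$ is bounded, by the condition on the kernel and because $|\psi'|\ge|\psi'(r_0)|>0$. Thus \eqref{eq:crit} holds with $\lambda=1$ for all large $p$.

For the Gaussian kernel and $p\ge3$, take $\tau=e^{-(p-2)/2}$ and $\lambda=2$. With $s=r-(p-2)/2$, inequality \eqref{eq:crit} becomes $e^s\ge1+s$. For the Laplace kernel and $b=p-3\ge1$, take $\tau=e^{-b}$ and $\lambda=1/b$. With $\rho=\sqrt{2r}$, the left side of \eqref{eq:crit} is $e^{-\rho}(b/\rho-1)$, and
\[
b/\rho-1\ge1-\rho/b\ge(1-e^{\rho-b})/b.
\]
For smaller $p$ the stated bounds are trivial.

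(ii) Identify $A$ isometrically with $\R^p$, and let $\pi$ be the orthogonal projection onto $A$. For $t\in(0,1)$, define $R_t$ by $\psi(R_t^2/2)=t/2$. For $y\in A$ we have $D_Q(y)\le t/2+Q\{z:|\pi z-y|\le R_t\}$. Markov's inequality and Fubini's theorem give
\begin{equation}\label{eq:vol}
V(t)\le2v_pR_t^p/t,
\end{equation}
where $v_p$ is the volume of the unit ball. Also $V=0$ on $[1,\infty)$.

It suffices to prove convexity on $(\tau,\infty)$ whenever $(\tau,\lambda)$ satisfies \eqref{eq:crit}. For $\varepsilon>0$ and $y\in A$, put
\[
r=r(y,z)=\varepsilon+\norm{y-z}^2/2,\qquad u(y)=\int\psi(r)\,Q(dz).
\]
By dominated convergence, $u$ is $C^2$ and tends to zero at infinity. Its Hessian is $\nabla^2u=-cI+B$, where
\[
c(y)=-\int\psi'(r)\,Q(dz)>0,\qquad B(y)=\int\psi''(r)(y-\pi z)(y-\pi z)^\top Q(dz)\succeq0.
\]
Since $|y-\pi z|^2\le2r$, integrating \eqref{eq:crit} gives
\begin{equation}\label{eq:super}
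-\Delta u-2c=(p-2)c-\operatorname{tr}B\ge\lambda(u-\tau)\ge0\qquad\text{on }\{u>\tau\}.
\end{equation}
In particular, at each point of $\{u>\tau\}$ some $\partial_{jj}u$ is nonzero. Near such a point, the critical points of $u$ lie in the $C^1$ hypersurface $\{\partial_ju=0\}$. Hence $\nabla u\ne0$ almost everywhere on $\{u>\tau\}$.

We now use a regularization of the vector field $\nabla u/|\nabla u|^2$, which is the classical tool for studying densities by integration by parts \cite{nualart}. For $\eta>0$, let $w=-\nabla u/(|\nabla u|^2+\eta)$. From $\nabla^2u\succeq-cI$ and \eqref{eq:super},
\[
\operatorname{div}w=\frac{-\Delta u}{|\nabla u|^2+\eta}+\frac{2\langle\nabla^2u\,\nabla u,\nabla u\rangle}{(|\nabla u|^2+\eta)^2}\ge\frac{-\Delta u-2c}{|\nabla u|^2+\eta}\ge0\qquad\text{on }\{u>\tau\}.
\]
Let $\phi\ge0$ be smooth with compact support in $(\tau,\infty)$. The field $\phi(u)w$ is $C^1$ with compact support, so its divergence integrates to zero. Therefore
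\[
\int\phi'(u)\frac{|\nabla u|^2}{|\nabla u|^2+\eta}\,dy=\int\phi(u)\operatorname{div}w\,dy\ge0.
\]
Let $\eta\downarrow0$ and put $V_\varepsilon(t)=\operatorname{Leb}_A\{u>t\}$. Dominated convergence and Fubini's theorem give
\[
0\le\int\phi'(u)\,dy=\int\phi''(t)V_\varepsilon(t)\,dt.
\]
So $V_\varepsilon$ agrees almost everywhere on $(\tau,\infty)$ with a convex function. Being monotone, it agrees with that function everywhere. As $\varepsilon\downarrow0$ we have $u\uparrow D_Q$, and hence $V_\varepsilon\uparrow V$. Thus $V$ is convex.

(iii) Let $\tau'=(\tau_p+\tau)/2$. For $\tau\le s<t$, convexity and \eqref{eq:vol} give
\[
\operatorname{Leb}_A\{s<D_Q\le t\}=V(s)-V(t)\le\frac{V(\tau')-V(\tau)}{\tau-\tau'}(t-s)\le\frac{2v_pR_{\tau'}^p}{\tau'(\tau-\tau')}(t-s).
\]
This holds for every $A$. Apply it to the subspace carrying each component of $Q$, multiply by $K$, and integrate over the components. The claim follows with $M=2Kv_pR_{\tau'}^p/\{\tau'(\tau-\tau')\}$. \qed

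\subsection{Proofs of Proposition \ref{prop:oracle} and Corollary \ref{cor:hom}}

Let $U_0$ be uniform on $(0,1)$. If $T$ has distribution function $G$ and $G\vee a$ is continuous, then
\begin{equation}\label{eq:pit}
G(T)\vee a\ \text{ has the law of }\ U_0\vee a.
\end{equation}
Indeed, we may take $T=G^{-1}(U_0)$, and then $G(T-)\le U_0\le G(T)$. In particular, $P_x(C^\alpha(x))=1-\alpha$ whenever $G_x\vee a$ is continuous and $\alpha>a$.

The next lemma is a truncated form of a standard comparison of ranks; see \cite[Lemma 3]{laplante} for a close statement. Let $H$ be the distribution function of $\widehat g(X,Y)$ given the training data, let $\widehat H$ be its empirical version on $\Dcal$, and put $\xi=\norm{\widehat H-H}_\infty$.

\begin{lemma}\label{lem:cal}
Let $a\in[0,1/2)$. Suppose that, for all $x$ in a set of full $P_X$-measure, $G_x\vee a$ is continuous and $\sup_y|\widehat g(x,y)\vee a-g(x,y)\vee a|\le e(x)$, with $e$ measurable. Put $\bar e=\int e\,dP_X$. Then, for these $x$ and all $\alpha\in(0,1)$ with $\alpha\ge2a$,
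\[
\Err^\alpha(x)\le C_a\big(e(x)+2\bar e+\xi+1/n_2\big),
\]
where $C_0=2$ and $C_a=1/a$ for $a>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:pit}, $P_x\{\widehat g(x,\cdot)\le u\}\le u+e(x)$ for $u\ge a$. For $u\in[2a,1]$, the same probability is at least $u-2e(x)$. Indeed, it is at least $u-e(x)$ if $e(x)\le u-a$, and otherwise $u-2e(x)<0$. Thus
\[
H(u)\le u+\bar e\quad(u\ge a),\qquad H(u)\ge u-2\bar e\quad(2a\le u\le1).
\]
Put $\zeta=2\bar e+\xi+1/n_2$ and $j=\lfloor\alpha(n_2+1)\rfloor$, so that $|j/n_2-\alpha|\le1/n_2$. From $\widehat H(\widehat q_\alpha\vee a)\ge j/n_2$ we get $\widehat q_\alpha\vee a\ge\alpha-\zeta$. If $\alpha+\zeta\le1$, then $\widehat H(\alpha+\zeta)\ge\alpha+1/n_2\ge j/n_2$, so $\widehat q_\alpha\le\alpha+\zeta$. This last inequality is trivial if $\alpha+\zeta>1$. Hence $|\widehat q_\alpha\vee a-\alpha|\le\zeta$.

Let $h=e(x)+\zeta$. If $h\ge a>0$, there is nothing to prove. Otherwise either $a=0$, or $\alpha-h>a$ and $\widehat q_\alpha>a$. In both cases $\widehat C^\alpha(x)=\{\widehat g(x,\cdot)\vee a\ge\widehat q_\alpha\vee a\}$. It follows that
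\[
\widehat C^\alpha(x)\triangle C^\alpha(x)\subset\{y:|g(x,y)\vee a-\alpha|\le h\}.
\]
By \eqref{eq:pit}, this set has probability at most $2h$.
\end{proof}

Under Assumption \ref{as:diffuse}, $G_x\vee a$ is $M$-Lipschitz. The function $e$ of Proposition \ref{prop:oracle} therefore satisfies the hypothesis of the lemma, and the DKW inequality proves the proposition.

For Corollary \ref{cor:hom}, let $\Phi$ be the standard normal distribution function and take $\widehat G_x=(1-\varepsilon)G+\varepsilon\Phi$. This function is strictly increasing and does not depend on $x$. So Algorithm \ref{alg:general} returns the homoscedastic region for every $\varepsilon\in(0,1)$. Apply Proposition \ref{prop:oracle}, integrate over $x$, and let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{th:universal}}

By Theorem \ref{th:ties} and Fubini's theorem, (i) follows from (ii) applied conditionally on $\omega$.

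Call $x$ \emph{regular} if every $\varrho$-ball around $x$ has positive probability and the law of $Y$ given $\varrho(X,x)\le r$ converges weakly to $P_x$ as $r\downarrow0$. Fix a countable family $\mathcal F$ of continuous functions $f:\Y\to[-1,1]$ that determines weak convergence. In case (iii), every point of the support is regular. In case (ii), the $\varrho_*$-balls are the atoms of the finite $\sigma$-fields $\sigma(B_1,\dots,B_j)$, whose union generates the Borel $\sigma$-field. Martingale convergence, applied to each $f\in\mathcal F$, shows that $P_X$-almost every point is regular.

\emph{Step 1: at a regular $x$, $\widehat P_x\to P_x$ weakly almost surely.}
This is the usual nearest-neighbour argument; compare \cite{chaudhuri}. Order the training points lexicographically by distance to $x$ and mark, and let $(R,z)$ be the $(N+1)$-th pair. Given $(R,z)$, the $N$ preceding responses, in random order, are i.i.d. Their law $\bar P$ is proportional to
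\[
(1-z)\,\PP(Y\in\cdot\,,\varrho(X,x)<R)+z\,\PP(Y\in\cdot\,,\varrho(X,x)\le R).
\]
Fix $f\in\mathcal F$ and $t>0$. By regularity there is $r>0$ such that
\[
\big|\E[(f(Y)-P_xf)\mathbf 1\{\varrho(X,x)\le s\}]\big|\le t\,\PP(\varrho(X,x)\le s)\qquad(0<s\le r).
\]
Monotone limits extend this to open balls and to $s=0$. Hence $|\bar Pf-P_xf|\le t$ when $R\le r$. Hoeffding's inequality gives
\[
\PP(|\widehat P_xf-P_xf|>2t)\le\PP(R>r)+2e^{-Nt^2/2}.
\]
The first term is exponentially small in $n$ because $N/n\to0$. The second is summable because $N/\log n\to\infty$. The Borel--Cantelli lemma proves the claim.

\emph{Step 2: convergence of the ranks.}
Suppose also that $G_x$ is continuous, with modulus of continuity $w_x$. On a separable metric space, weak convergence is uniform over any uniformly bounded equicontinuous family of functions \cite{rao}. Applied to $\{k(y,\cdot):y\in\Y\}$, this gives $\delta=\norm{\widehat D_x-D_x}_\infty\to0$. Since $D_x$ and $G_x$ are continuous, $\widehat P_x\{D_x\le t\}\to G_x(t)$ for all $t$, and hence uniformly in $t$. Moreover,
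\[
\widehat P_x\{D_x\le t-\delta\}\le\widehat G_x(t)\le\widehat P_x\{D_x\le t+\delta\}.
\]
Thus $e(x):=\norm{\widehat G_x-G_x}_\infty+w_x(\delta)\to0$ almost surely. This quantity bounds $\sup_y|\widehat g(x,y)-g(x,y)|$.

\emph{Step 3: calibration.}
By Fubini's theorem, with probability one $e(x)\to0$ for $P_X$-almost every $x$. Since $e\le2$, also $\bar e\to0$. The DKW inequality and the Borel--Cantelli lemma give $\xi\to0$ almost surely. Lemma \ref{lem:cal} with $a=0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:rate}}

Fix $x\in\X_0$ and condition on the training predictors and marks. The responses $Y_i$, $i\in\mathcal N(x)$, are independent with laws $P_{X_i}$, and
\[
d_k(P_{X_i},P_x)\le b:=\min\{1,LR_N(x)^\beta\}.
\]
In the reproducing kernel Hilbert space of $k$, the elements $k(\cdot,Y_i)-D_{X_i}$ are independent and centred, with second moments at most one. The norm of that space dominates the uniform norm. Hence $\delta=\norm{\widehat D_x-D_x}_\infty$ has conditional mean at most $b+N^{-1/2}$.

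Put $\Gamma=G_x\vee a$ and $U_i=g(X_i,Y_i)\vee a$. By \eqref{eq:pit}, the $U_i$ are i.i.d.\ copies of $U_0\vee a$. Let $\xi'$ be the uniform error of their empirical distribution function. Since $\Gamma$ is $M$-Lipschitz, the bound on the L\'evy distance gives $\norm{G_{X_i}\vee a-\Gamma}_\infty\le(M+1)b$. Also $\norm{\widehat D_x-D_{X_i}}_\infty\le\delta+b$. Therefore
\[
|\Gamma(\widehat D_x(Y_i))-U_i|\le h:=M\delta+(2M+1)b.
\]
As $\Gamma$ is nondecreasing, for every $t$,
\[
\mathbf 1\{U_i<\Gamma(t)-h\}\le\mathbf 1\{\widehat D_x(Y_i)\le t\}\le\mathbf 1\{U_i\le\Gamma(t)+h\}.
\]
Averaging over $i$ gives $\widehat G_x(t)\le\Gamma(t)+h+\xi'$. It also gives $\widehat G_x(t)\ge\Gamma(t)-h-\xi'$ when $\Gamma(t)-h>a$. In the remaining case, $\widehat G_x(t)\vee a\ge\Gamma(t)-h$ trivially. Thus $\norm{\widehat G_x\vee a-\Gamma}_\infty\le h+\xi'$. The function $e$ of Proposition \ref{prop:oracle} therefore satisfies
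\[
\E e(x)\le\E[2M\delta+(2M+1)b+\xi']\le(4M+2)\big(b_N(x)+N^{-1/2}\big).
\]
Since $N\le n_2$, that proposition gives the first claim.

For the second, take $r=\{2N/(c_0n_1)\}^{1/d}$, which is at most one for large $n$. The number of training points within distance $r$ of $x$ is binomial with mean at least $2N$. Chernoff's inequality gives $\PP(R_N(x)>r)\le e^{-N/4}$. Hence $b_N(x)\le Lr^\beta+e^{-N/4}=O(r_n)$, uniformly in $x$. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

Put $J=\lceil n^{1/(2\beta+d)}\rceil$ and $\delta=\frac14\min(L,1)J^{-\beta}$, so that $\delta\asymp r_n$. We first record a form of Assouad's argument \cite{tsybakov}.

\begin{lemma}\label{lem:assouad}
Let $Q_0,Q_1$ be laws with $|dQ_1/dQ_0-1|\le\delta$. Suppose that each $Q_\theta=(1-\theta)Q_0+\theta Q_1$, $\theta\in[0,1]$, is $(p,K)$-diffuse and satisfies $G_{Q_\theta}(\tau)\le\alpha/2$. Let $\ell\ge0$ be a loss with $\ell(S,Q_0)+\ell(S,Q_1)\ge\Lambda$ for all Borel sets $S$. Then every procedure satisfies
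\[
\sup_{P\in\mathcal P(p,K,\tau)}\E\int\ell(\widehat C^\alpha(x),P_x)\,dx\ge2^{-d-2}\Lambda.
\]
\end{lemma}

\begin{proof}
Partition $[0,1]^d$ into $J^d$ equal cubes $I_j$. For $s\in\{0,1\}^{J^d}$ and $x\in I_j$, put
\[
\theta_s(x)=s_j\min\{1,4J\operatorname{dist}(x,\partial I_j)\},\qquad P^s_x=Q_{\theta_s(x)}.
\]
Since $d_k$ is bounded by total variation,
\[
d_k(P^s_x,P^s_{x'})\le\delta\min\{1,4J\norm{x-x'}\}\le L\norm{x-x'}^\beta.
\]
So $P^s$ satisfies \eqref{eq:class}.

Let $s$ and $s'$ differ only in that $s_j=0$ and $s'_j=1$. The Kullback--Leibler divergence of $(P^{s'})^{\otimes n}$ from $(P^s)^{\otimes n}$ is at most $nJ^{-d}\delta^2\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. For $x\in I_j$ at distance at least $1/(4J)$ from $\partial I_j$, it follows that
\[
\E_s\ell(\widehat C^\alpha(x),P^s_x)+\E_{s'}\ell(\widehat C^\alpha(x),P^{s'}_x)\ge\Lambda/2.
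\]
Over all $j$, these points have total volume $2^{-d}$. Average over $s$ and integrate over $x$.
\end{proof}

\emph{Proof of (i).}
The upper bound is Theorem \ref{th:rate} with $a=\alpha/2$. For the lower bounds, let $Q_0$ be uniform on a $p$-dimensional ball so small that $k>\tau$ on all pairs of its points. Put $S_0=C^\alpha_{Q_0}$, which has mass $1-\alpha$ by Theorem \ref{th:convex}, and define
\[
dQ_1=\big\{1+\delta\big(\mathbf 1_{S_0}-(1-\alpha)\big)\big\}\,dQ_0.
\]
For large $K$, all mixtures $Q_\theta$ satisfy the conditions of Lemma \ref{lem:assouad}. For any Borel set $S$,
\[
Q_1(S)-Q_0(S)\ge\delta\big\{\alpha(1-\alpha)-Q_0(S\triangle S_0)\big\}.
\]
The lemma therefore applies with $\Lambda=\delta\alpha(1-\alpha)$ to the loss
\[
\ell(S,Q)=|Q(S)-(1-\alpha)|+\delta\,Q(S\triangle C^\alpha_Q).
\]
By \eqref{eq:cov}, $\ell(\widehat C^\alpha(x),P_x)\le2\Err^\alpha(x)$ on the class, which gives $\mathcal R_n\ge cr_n$. If the maximal risk tends to zero, the second term of $\ell$ contributes $o(\delta)$. The coverage bound follows.

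\medskip
Parts (ii) and (iii) use laws whose depth has a flat maximum. From now on the kernel is Gaussian, and $\R^p$ is viewed as a subspace of $\Y$.

\begin{lemma}\label{lem:flat}
Let $Q$ have a bounded density on $\R^p$, and put $\mu=\max D_Q$. Suppose that $Q\{D_Q\ge(1-\varepsilon)\mu\}\ge c\varepsilon^\gamma$ for all small $\varepsilon>0$. If $\tau\le\alpha\mu/20$ and $K$ is large enough, then $\mathcal R_n(p,K,\tau)\ge c'r_n^\gamma$ for all large $n$.
\end{lemma}

\begin{proof}
Put
\[
\varepsilon=\delta/12,\quad T=\{y\in\R^p:D_Q(y)\ge(1-\varepsilon)\mu\},\quad\eta=\alpha Q(T)/4,\quad t_0=\alpha\mu/4,\quad H=\lceil4/\mu\rceil.
\]
Note that $\varepsilon\le1/48$ and $H\le5/\mu$. Let $Q'$ be $Q$ conditioned on a ball that contains $T$ and has mass at least $1-\varepsilon\mu$. Then $D_{Q'}\le(1+\varepsilon)\mu$ everywhere, and $D_{Q'}\ge(1-2\varepsilon)\mu$ on $T$.

In $\R^p$, take two translates of $Q'$, with supports $A_0$ and $A_1$, and the uniform laws on $H+1$ balls $O_0,\dots,O_H$ of diameter one. Place these supports so far apart that $k\le\varepsilon t_0$ between any two of them. For $s\in\{0,1\}$, let $Q_s$ be the mixture with the following weights:
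\[
\begin{array}{c|cccc}
\text{support}&A_s&A_{1-s}&O_0&O_j,\ 1\le j\le H\\\hline
\text{weight}&\frac\alpha4(1+3\varepsilon)&\frac\alpha4(1-3\varepsilon)&1-\alpha-\eta&(\alpha/2+\eta)/H
\end{array}
\]
Then $|dQ_1/dQ_0-1|\le12\varepsilon=\delta$, and the densities are bounded independently of $n$. The depth $D=D_{Q_s}$ satisfies
\begin{align*}
D&\ge(1+3\varepsilon)(1-2\varepsilon)t_0>t_0&&\text{on the copy of $T$ belonging to $A_s$},\\
D&\le\{(1-3\varepsilon)(1+\varepsilon)+\varepsilon\}t_0<t_0&&\text{on }A_{1-s},\\
D&\ge\tfrac38e^{-1/2}>\tfrac18\ge t_0>\tau&&\text{on }O_0,\\
\tau<e^{-1/2}\alpha\mu/10\le D&\le(\tfrac34+\varepsilon)t_0<t_0&&\text{on }O_1,\dots,O_H.
\end{align*}
The lower bounds on the balls use only their own weights, so they hold for every mixture $Q_\theta$. The balls have total mass $1-\alpha/2$, and hence $G_{Q_\theta}(\tau)\le\alpha/2$.

On $\R^p$ the function $D$ is analytic and nonconstant, so its level sets are null. Thus $S_s=C^\alpha_{Q_s}$ has $Q_s$-mass exactly $1-\alpha$. The first and third bounds give $Q_s\{D>t_0\}\ge1-\alpha$. Upper level sets of $D$ are nested, so up to null sets
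\[
S_s\subset\{D>t_0\}\subset O_0\cup A_s.
\]
The laws $Q_0$ and $Q_1$ have the same null sets. It follows that $Q_0(S_0\cap A_0)\ge\eta$ and $Q_0(S_1\cap A_0)=0$. Since $Q_1\ge Q_0/2$, every Borel set $S$ satisfies
\[
Q_0(S\triangle S_0)+Q_1(S\triangle S_1)\ge\tfrac12Q_0(S_0\triangle S_1)\ge\eta/2.
\]
Apply Lemma \ref{lem:assouad} with $\Lambda=\eta/2\ge c\alpha\varepsilon^\gamma/8$.
\end{proof}

\emph{Proof of (ii).}
Let $Q$ be a mixture of the uniform laws on the shell $\{p\le|z|^2\le p+1\}$ and on the ball $\{|z|^2\le p+1\}$. Give the ball a positive weight small enough that
\[
\Delta D_Q(0)=\int(|z|^2-p)e^{-|z|^2/2}\,Q(dz)>0.
\]
Then a maximizer $y^*$ of $D_Q$ is not the origin. The equation $\nabla D_Q(y^*)=0$ makes $y^*$ the mean of a probability density on the ball, so $y^*$ lies in its interior. By symmetry, every point of the sphere of radius $|y^*|$ is a maximizer. Since $\nabla^2D_Q\succeq-I$,
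\[
D_Q(y)\ge\mu-\tfrac12(|y|-|y^*|)^2.
\]
The density of $Q$ is bounded below near this sphere, so the hypothesis of Lemma \ref{lem:flat} holds with exponent $1/2$. Finally, $\mu\ge D_Q(0)\ge e^{-(p+1)/2}$. The condition on $p$ thus implies $\tau\le\alpha\mu/20$.

\medskip
\emph{Proof of (iii).}
We use Gaussian quadrature, a standard device for matching moments of mixtures \cite{wuyang}. Let $z_i$ and $w_i>0$ be the nodes and weights of the $q$-point rule for the standard normal law. The rule is exact for polynomials of degree below $2q$. By the Hermite remainder formula, it underestimates the integral of a function with nonnegative $2q$-th derivative. Hence
\[
F(t)=e^{-t^2/2}\sum_iw_ie^{tz_i}\quad\text{satisfies}\quad F\le1\quad\text{and}\quad F(t)=1-O(t^{2q})\ \text{ as }t\to0.
\]
Consider the mixture of the laws $N(\sqrt2z_i,1)$ with weights proportional to $w_ie^{z_i^2/2}$. Its depth at $y\in\R$ is proportional to
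\[
\sum_iw_ie^{z_i^2/2}e^{-(y-\sqrt2z_i)^2/4}=F(y/\sqrt2).
\]
Let $Q$ be the $p$-fold product of this mixture. Then $D_Q(y)=\mu\prod_jF(y_j/\sqrt2)$. So $\{D_Q\ge(1-\varepsilon)\mu\}$ contains a cube about the origin with side of order $\varepsilon^{1/(2q)}$. Lemma \ref{lem:flat}, with $\tau=\alpha\mu/20$, gives $\mathcal R_n\ge cr_n^{p/(2q)}$. For large $q$ this is at least $cn^{-\gamma}$. \qed

\subsection{Proof of Proposition \ref{prop:model}}

Write $\epsilon=W+Z$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be the positive eigenvalues of the covariance of $W$.

(i) Condition on $Z$ and on all but the first $p$ principal components of $W$. Then $\epsilon$ has density at most $\prod_{j\le p}(2\pi\lambda_j)^{-1/2}$ on a $p$-dimensional affine subspace. The operator $\sigma(x)$ multiplies $p$-dimensional volumes by at least $\kappa^{-p}$. So for every $p$, each $P_x$ is $(p,K_p)$-diffuse with $K_p=\kappa^p\prod_{j\le p}(2\pi\lambda_j)^{-1/2}$. Choose $R$ with $\PP(\kappa\norm\epsilon>R)\le a$ and take $\tau$ from \eqref{eq:floor}. By Theorem \ref{th:convex}(i), there is $p$ with $\tau_p<\tau$.

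(ii) Let $L_k$ be the Lipschitz constant of $t\mapsto\psi(t^2/2)$. Then
\[
\norm{D_x-D_{x'}}_\infty\le L_k\big(\norm{m(x)-m(x')}+\norm{\sigma(x)-\sigma(x')}\,\E\norm\epsilon\big).
\]
The bound $r|\psi'(r)|\le1$ gives $|\psi(r)-\psi(r')|\le|\log(r/r')|$. For $u\ne0$ we also have
\[
\big|\log\norm{\sigma(x)u}-\log\norm{\sigma(x')u}\big|\le\kappa\norm{\sigma(x)-\sigma(x')}.
\]
Since $D_x(m(x)+\sigma(x)v)=\E\psi(\norm{\sigma(x)(v-\epsilon)}^2/2)$, it follows that, for all $v\in\Y$,
\[
\big|D_x(m(x)+\sigma(x)v)-D_{x'}(m(x')+\sigma(x')v)\big|\le2\kappa\norm{\sigma(x)-\sigma(x')}.
\]
Taking $v$ distributed as $\epsilon$ couples $G_x$ and $G_{x'}$. Hence $d_{\mathrm L}(G_x,G_{x'})\le2\kappa\norm{\sigma(x)-\sigma(x')}$. \qed

\end{document}
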